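\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\xB}{\widehat{x}_{\mathrm{B}}}
\newcommand{\xc}{\widehat{x}_{\mathrm{c}}}
\newcommand{\xN}{\widehat{x}_{\mathrm{c},N}}
\newcommand{\xm}{\widehat{x}_{\mathrm{mf}}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Kalman filters for many uncertain parameters]{Nearly optimal Kalman filters for dynamical systems with many uncertain parameters}
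\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study state estimation for linear systems with Gaussian noise and a hidden random parameter. Minimizing the expected disturbance energy, with the data matched only by the mean output, leads to a single Kalman filter that couples $N$ sampled models. Suppose that the family is uniformly bounded, that it is uniformly stable or the horizon is bounded, and that the law of its matrices satisfies a Poincar\'e inequality with constant $\nu^2$. We prove that the mean square distance of this filter to the Kalman filter of the hidden parameter is at most $(1+c/N)(1+c\nu^2(1+t))$ times that of any other estimator, nonlinear ones included. The constant $c$ is independent of the state dimension $n$, and $\nu^2$ can be of order $1/n$ for uncertainties of norm one. In an example the growth in $\nu^2t$ is attained, and banks of uncoupled filters from the family need exponentially many members to compete. For many weak independent parameters, normal or bounded, with zero initial mean and bounded horizon, we approximate the optimal estimator by closed equations that involve only the mean and covariance of the system matrix.
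\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with estimating the state $x(t)\in\R^n$ of the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_\sigma x(t)+Bv(t),\qquad x(0)=x_0+\eta,\\
y(t)&=Cx(t)+\mu(t),\qquad t\in(0,T),
\end{aligned}
\end{equation}
from its output $y(t)\in\R^r$. The matrix $A_\sigma$ and the covariances $\Gamma_\sigma$ and $R_\sigma$ of the disturbances $\eta$ and $v$ depend on a parameter $\sigma$, which is drawn once from a known law and stays hidden. If $\sigma$ were disclosed, one would use its Kalman filter $\hx_\sigma$ \cite{KalB61}. We ask how close an estimator can come to $\hx_\sigma$ without this information, and at which cost.

Two lines of work address this situation. The first restricts attention to linear filters and optimizes a guaranteed cost \cite{PetMcf94} or an averaged one \cite{SteAhl93}. The second admits nonlinear estimators that learn the model. The mean square optimal one runs a Kalman filter for every parameter value and weights the results with their posterior probabilities \cite{Mag65}, so its size is exponential in the number of parameters. Minimax versions are studied in \cite{KjeRan21,Kje23}, and filters learned from long records in \cite{TsiMatPap20}. Kunisch and Schr\"oder \cite{KunSch25} start from the deterministic theory of \cite{Mor68,Wil04}. For finite parameter sets they propose three estimators and bound their distance to $\hx_\sigma$ by the mean deviation of the uncertain matrices; risk averse variants follow in \cite{KunSch25b}. They name continuous, and in particular normal, parameter laws as a topic for further research. Their bounds leave open how far the estimators are from the best possible one.

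We answer this question for systems in which many small uncertainties add up to a large one. The relevant size $\nu^2$ is a Poincar\'e constant. For a normal law it is the \emph{largest eigenvalue} of the covariance of the matrix entries. Independent entries of variance $1/n$ give $\nu^2=1/n$, although they perturb the dynamics by a matrix whose norm is of order one. Our results are as follows.
\begin{enumerate}
\item[(i)] Under the boundedness, stability, and Poincar\'e conditions of Assumption~\ref{ass:P}, one Kalman filter coupling $N$ sampled models is optimal among \emph{all} estimators up to the factor $(1+c/N)(1+c\nu^2(1+t))$. The constant depends neither on the dimension nor on the number of parameters (Theorems~\ref{thm:main} and~\ref{thm:sample}). Thus adaptation brings almost nothing before times of order $\nu^{-2}$.
\item[(ii)] Let $A_\sigma$ be affine in independent parameters that are normal or bounded, which includes finite product sets as in \cite{KunSch25}. For small $\nu$, $x_0=0$, known covariances, and bounded data and horizon, the optimal estimator is approximated by closed equations that use only the mean and covariance of $A_\sigma$ (Theorem~\ref{thm:indep}). For independent entries of size $n^{-1/2}$ the mean square deviation, summed over all $n$ components, stays bounded as $n\to\infty$.
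\item[(iii)] In an explicit family the linear growth in $\nu^2t$ is attained. In the same family the three estimators of \cite{KunSch25} lose an arbitrarily large factor. So does every bank of fewer than $\frac12e^{n/21}$ filters from the family, however its scalar weights are adapted to the data (Propositions~\ref{prop:sharp} and~\ref{prop:bank}).
\end{enumerate}
The coupled filter is defined deterministically, but all errors are averaged over the parameter and over Gaussian noise. We make no worst case claim. For a few strongly uncertain parameters the factor in (i) is not close to one.

Some ingredients are known. The best linear filter for a random model is the cautious Wiener filter of \cite{SteAhl93}, and our constraint on the mean output is in the spirit of averaged control \cite{Zua14}. The closed equations are of the type introduced by Kraichnan \cite{Kra61}; see \cite{BenGui95} for rigorous dynamical mean field limits and \cite{BanBoeHan23} for the role of $\nu$ in random matrix theory. Estimation in large random networks with known couplings is analyzed in \cite{BraOppSol17}. Our main contribution is the dimension-free comparison with arbitrary estimators. It combines Price's formula \cite{Pri58} with a Poincar\'e inequality, and is related in spirit to the van Trees inequality \cite{GilLev95} and to the near linearity of regressions in high dimension \cite{HalLi93}.

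Section~\ref{sec:KF} recalls the Kalman filter. The uncertainties and the estimators are introduced in Section~\ref{sec:unc}. Section~\ref{sec:err} contains the error analysis, and Section~\ref{sec:ex} treats two examples.

We write $\Vert\cdot\Vert$ for Hilbert space and operator norms, $\Vert\cdot\Vert_F$ for the Frobenius or Hilbert--Schmidt norm of a matrix, tensor, or operator, and $\Vert\xi\Vert_W^2=\xi^\top W\xi$. The symbol $\E$ denotes the full expectation and $\E_\sigma$ the expectation conditional on $\sigma$. Constants $c>0$ may change from line to line. They depend only on the number $M\ge1$ in Assumption~\ref{ass:P} or~\ref{ass:I}.

\section{The Kalman filter}\label{sec:KF}

In this section $\sigma$ is fixed. We collect standard facts in operator form.

\subsection{The stochastic formulation}

Let $\eta\sim\mathcal N(0,\Gamma_\sigma)$, and let $v$ and $\mu$ be white noises with intensities $R_\sigma$ and $I$. The three are independent, and $\Gamma_\sigma$ and $R_\sigma$ are positive definite. Any other known positive definite intensity of $\mu$ can be absorbed in $C$ and $y$. As usual, \eqref{eq:sys} is read in the It\^o sense and the observed process is $Y(s)=\int_0^sy$. The conditional mean $\hx_\sigma$ of the state and its error covariance $\Pi_\sigma=P_\sigma^{-1}$ solve
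\begin{equation}\label{eq:KF}
\begin{aligned}
\dot{\hx}_\sigma&=A_\sigma\hx_\sigma+\Pi_\sigma C^\top(y-C\hx_\sigma),&\hx_\sigma(0)&=x_0,\\
\dot\Pi_\sigma&=A_\sigma\Pi_\sigma+\Pi_\sigma A_\sigma^\top-\Pi_\sigma C^\top C\Pi_\sigma+BR_\sigma B^\top,\quad&\Pi_\sigma(0)&=\Gamma_\sigma.
\end{aligned}
\end{equation}
From now on we fix a finite time $t\in(0,T]$ and write $\hx_\sigma$ for $\hx_\sigma(t)$. Set $\mathcal L=L^2(0,t;\R^r)$ and define operators with values in $L^2(0,t;\R^n)$ by
\[
(O_\sigma\xi)(s)=e^{sA_\sigma}\xi,\qquad (G_\sigma f)(s)=\int_0^se^{(s-u)A_\sigma}f(u)\dd u .
\]
The output has mean and covariance
\begin{equation}\label{eq:mK}
m_\sigma=CO_\sigma x_0,\qquad K_\sigma=I+C\big(O_\sigma\Gamma_\sigma O_\sigma^*+G_\sigma BR_\sigma B^\top G_\sigma^*\big)C^\top .
\end{equation}
For a bounded operator $L\colon\mathcal L\to\R^n$ with kernel $l$ we put $Ly=\int_0^tl\dd Y$. An \emph{affine estimator} has the form $\Lambda(1,y)=b+Ly$, where $\Lambda=(b,L)\colon\R\oplus\mathcal L\to\R^n$. It satisfies
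\begin{equation}\label{eq:tK}
\E_\sigma\Vert\Lambda(1,y)\Vert^2=\tr(\Lambda\tK_\sigma\Lambda^*),\qquad
\tK_\sigma=\begin{bmatrix}1&m_\sigma^*\\ m_\sigma&K_\sigma+m_\sigma m_\sigma^*\end{bmatrix}.
\end{equation}
The Kalman filter is affine, and we write $\hx_\sigma=\Lambda_\sigma(1,y)$.

\subsection{The deterministic formulation}\label{sub:det}

For $y\in\mathcal L$ consider the disturbances that produce $y$ in \eqref{eq:sys} and minimize the energy
\[
\mathcal J_\sigma(\eta,v,\mu)=\Vert\eta\Vert_{\Gamma_\sigma^{-1}}^2+\int_0^t\Vert v\Vert_{R_\sigma^{-1}}^2+\Vert\mu\Vert^2\dd s .
\]
The end point of their trajectory is given by \eqref{eq:KF}, see \cite{Mor68,Wil04}.

It is convenient to replace $x_0$ by $\rho x_0$ with an additional scalar input $\rho$. We collect the inputs in $w=(\rho,\Gamma_\sigma^{-1/2}\eta,R_\sigma^{-1/2}v,\mu)$ and define linear maps by $F_\sigma w=(\rho,Cx+\mu)$ and $F'_\sigma w=x(t)$. In the stochastic formulation $\rho=1$, and the second moment of $w$ is the identity. Since $x(t)-\hx_\sigma$ is orthogonal to $(1,y)$, we obtain
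\begin{equation}\label{eq:FF}
F_\sigma F_\sigma^*=\tK_\sigma,\qquad F'_\sigma F_\sigma^*=\Lambda_\sigma\tK_\sigma .
\end{equation}

\section{Kalman filtering for uncertain systems}\label{sec:unc}

\subsection{Modeling uncertain parameters}

We identify $\sigma$ with the triple $(A_\sigma,\Gamma_\sigma,R_\sigma)$ and equip the space of triples with the Frobenius norm. We work under one of the following two assumptions.

\begin{assumption}\label{ass:P}
The law of $\sigma$ has compact support $\Sigma$, and for some $0<\nu\le M$ the following holds.
\begin{enumerate}
\item[(i)] Every smooth function $f$ satisfies $\E|f(\sigma)-\E f(\sigma)|^2\le\nu^2\,\E\Vert\nabla f(\sigma)\Vert_F^2$.
\item[(ii)] For all $\sigma\in\Sigma$ the norms $\Vert x_0\Vert,\Vert B\Vert,\Vert C\Vert,\Vert\Gamma_\sigma\Vert,\Vert R_\sigma\Vert$ are at most $M$, and $\Vert e^{sA_\sigma}\Vert\le Me^{-s/M}$ for $0\le s<T$.
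\end{enumerate}
\end{assumption}

The value $T=\infty$ is allowed. For $T<\infty$ no stability is required, since every bounded family satisfies (ii) with $M$ depending on the bounds and on $T$. For a normal law conditioned on a compact convex set, (i) holds with $\nu^2$ equal to the largest eigenvalue of the original covariance \cite{BraLie76}. For any log-concave law it holds with the largest eigenvalue of the covariance times a factor logarithmic in the dimension \cite{Kla23}. For instance, the uniform law on $\{\Vert A_\sigma-A\Vert\le1\}$ has $\nu^2=O(n^{-1}\log n)$. Nontrivial finite parameter sets do not satisfy (i). Those of product form are included in the second setting.

\begin{assumption}\label{ass:I}
We have $x_0=0$, the covariances $\Gamma$ and $R$ are fixed, and
\[
A_\sigma=A+\Delta,\qquad\Delta=\sum_{j=1}^q\theta_jA_j,\qquad \nu:=\max_{\Vert z\Vert=1}\Big\Vert\sum_{j=1}^qz_jA_j\Big\Vert_F>0 .
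\]
The $\theta_j$ are independent with mean zero and variance one. They are either all normal or all bounded by $M$. The numbers $T,\nu,\Vert A\Vert,\E\Vert\Delta\Vert,\Vert B\Vert,\Vert C\Vert,\Vert\Gamma\Vert,\Vert R\Vert$ are at most $M$.
\end{assumption}

In this setting $\Vert\Delta\Vert$ is a convex and $\nu$-Lipschitz function of $\theta$. By \cite[Thms.~5.6 and~6.10]{BouLugMas13} it exceeds $M+u$ with probability at most $e^{-u^2/(8M^2\nu^2)}$. We let $\Xi$ stand for any random variable of the form $ce^{c\Vert\Delta\Vert}$ and set $\mathcal G=\{\Vert\Delta\Vert\le M+1\}$. Then
\begin{equation}\label{eq:tail}
\E\,\Xi\le c,\qquad\E[1_{\mathcal G^c}\,\Xi]\le ce^{-1/(c\nu^2)} .
\end{equation}

An \emph{estimator} is any square integrable $\R^n$-valued function of $Y|_{[0,t]}$. Given positive semidefinite weights $W_\sigma$, we measure its quality by
\[
\D_W(\hx)=\E\Vert\hx-\hx_\sigma\Vert_{W_\sigma}^2,\qquad\D=\D_I .
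\]
Here the output is generated by the same parameter $\sigma$ that defines $\hx_\sigma$. Let $\xB=\E[x(t)\mid Y|_{[0,t]}]$ be the Bayes estimator. Orthogonality gives
\begin{equation}\label{eq:pyth}
\E\Vert\hx-x(t)\Vert^2=\D(\hx)+\E\tr\Pi_\sigma(t),\qquad\D(\hx)=\D(\xB)+\E\Vert\hx-\xB\Vert^2,
\end{equation}
and likewise for each component. Thus $\D(\xB)$ is the unavoidable cost of not knowing $\sigma$.

\subsection{Banks of Kalman filters}

Consider models $\sigma_1,\dots,\sigma_N$ with Kalman filters $\hx_k$ and precision matrices $P_k=P_{\sigma_k}(t)$. A \emph{bank} is an estimator
\begin{equation}\label{eq:bank}
\hx=\Big(\sum_{k=1}^N\lambda_kW_k\Big)^{-1}\sum_{k=1}^N\lambda_kW_k\hx_k ,
\end{equation}
where either $W_k=I$ for all $k$ or $W_k=P_k$ for all $k$. The weights $\lambda_k\ge0$ sum to one and may be arbitrary measurable functions of the output.

Equal weights give the expected Kalman filter $\hx_\varnothing$ and the expected energy minimizer $\hx_{\mathrm E}$ of \cite{KunSch25}. For a general law these are defined by integrating over the parameter with $y$ held fixed. The third estimator of \cite{KunSch25} is the Kalman filter $\hx_{\E}$ of the expected matrices. Posterior weights in \eqref{eq:bank} give the estimator of \cite{Mag65}. The entropic risk minimizer of \cite{KunSch25b} also has the form \eqref{eq:bank}, by its first order optimality condition.

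\subsection{Minimizing the expected energy under a mean constraint}

In a bank every model has to explain the whole output. We instead let the models explain it jointly.

\begin{definition}\label{def:c}
For $y\in\mathcal L$ minimize $\E[\rho_\sigma^2+\mathcal J_\sigma(\eta_\sigma,v_\sigma,\mu_\sigma)]$ over parameter dependent inputs, subject to
\[
\dot x_\sigma=A_\sigma x_\sigma+Bv_\sigma,\quad x_\sigma(0)=\rho_\sigma x_0+\eta_\sigma,\quad\E\rho_\sigma=1,\quad\E[Cx_\sigma+\mu_\sigma]=y .
\]
The coupled filter is the mean end point $\xc=\E x_\sigma(t)$ of the minimizer. The coupled filter of the uniform law on $\sigma_1,\dots,\sigma_N$ is denoted by $\xN$.
\end{definition}

\begin{proposition}\label{prop:c}
The minimizer exists and is unique, and $\xc=\Lambda_{\mathrm c}(1,y)$ with
\begin{equation}\label{eq:Lc}
\Lambda_{\mathrm c}=\E[\Lambda_\sigma\tK_\sigma]\,(\E\tK_\sigma)^{-1}.
\end{equation}
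For every constant weight $W$ and every affine estimator $\hx=\Lambda(1,y)$ it holds that
\begin{equation}\label{eq:excess}
\D_W(\hx)=\D_W(\xc)+\tr\big(W(\Lambda-\Lambda_{\mathrm c})(\E\tK_\sigma)(\Lambda-\Lambda_{\mathrm c})^*\big).
\end{equation}
\end{proposition}

\begin{proof}
The quadratic form of $\tK_\sigma$ is
\begin{equation}\label{eq:form}
(b,f)\mapsto(b+\langle m_\sigma,f\rangle)^2+\langle f,K_\sigma f\rangle .
\end{equation}
By $K_\sigma\ge I$ and Jensen's inequality, $\E\tK_\sigma$ is boundedly invertible. Definition~\ref{def:c} asks for the solution of $\E[F_\sigma w_\sigma]=(1,y)$ with least $\E\Vert w_\sigma\Vert^2$. By \eqref{eq:FF} this is $w_\sigma=F_\sigma^*(\E\tK_\sigma)^{-1}(1,y)$, and $\xc=\E[F'_\sigma w_\sigma]$ yields \eqref{eq:Lc}. By \eqref{eq:tK},
\[
\D_W(\hx)=\E\tr\big(W(\Lambda-\Lambda_\sigma)\tK_\sigma(\Lambda-\Lambda_\sigma)^*\big).
\]
Expanding around $\Lambda_{\mathrm c}$ and using $\E[(\Lambda_\sigma-\Lambda_{\mathrm c})\tK_\sigma]=0$ gives \eqref{eq:excess}.
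\end{proof}

Thus $\xc$ weights the individual filters from the right with the second moments of the output, whereas $\hx_{\mathrm E}$ weights them from the left with their precisions. The minimizing properties of $\hx_\varnothing$ and $\hx_{\mathrm E}$ shown in \cite{KunSch25} refer to an output that is held fixed while $\sigma$ varies. They therefore do not conflict with \eqref{eq:excess}.

\begin{corollary}\label{cor:rec}
Let $\mathbf 1=(1,\dots,1)^\top\in\R^N$, $\mathbf A=\diag(A_{\sigma_k})$, and $\mathbf C=\frac1N\mathbf 1^\top\otimes C$. Then $\xN=\frac1N\sum_kz_k(t)$, where $z=(z_1,\dots,z_N)$ solves
\begin{align*}
\dot z&=\mathbf Az+\mathbf\Pi\mathbf C^\top(y-\mathbf Cz),\qquad z(0)=\mathbf 1\otimes x_0,\\
\dot{\mathbf\Pi}&=\mathbf A\mathbf\Pi+\mathbf\Pi\mathbf A^\top-\mathbf\Pi\mathbf C^\top\mathbf C\mathbf\Pi+N\diag(BR_{\sigma_k}B^\top),\\
\mathbf\Pi(0)&=N\diag(\Gamma_{\sigma_k})+(NI-\mathbf 1\mathbf 1^\top)\otimes x_0x_0^\top .
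\end{align*}
\end{corollary}

\begin{proof}
The optimal $\mu_k$ are all equal. Under the constraint $\sum_k(\rho_k-1)=0$, the least value of $\frac1N\sum_k(\rho_k^2+\Vert\eta_k\Vert_{\Gamma_{\sigma_k}^{-1}}^2)$ that produces a stacked initial deviation $e=((\rho_k-1)x_0+\eta_k)_k$ is $1+\Vert e\Vert^2_{\mathbf\Pi(0)^{-1}}$. Hence Definition~\ref{def:c} reduces to the problem of Section~\ref{sub:det} for the stacked system.
\end{proof}

\subsection{The mean field filter}

Under Assumption~\ref{ass:I} sampling can be avoided. The covariance of $A_\sigma$ determines the linear maps
\[
\mathcal S[X]=\E[\Delta X\Delta^\top]=\sum_jA_jXA_j^\top,\qquad\mathcal T[X]=\E[\Delta X\Delta]=\sum_jA_jXA_j .
\]
Both are bounded by $\E\Vert\Delta\Vert^2\le c$, with respect to $\Vert\cdot\Vert$ and with respect to $\Vert\cdot\Vert_F$. For $s,u\in[0,T]$ consider
\begin{align}
\dot\Phi(s)&=A\Phi(s)+\int_0^s\mathcal T[\Phi(s-\tau)]\Phi(\tau)\dd\tau,\qquad\Phi(0)=I,\label{eq:Phi}\\
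\Psi(s,u)&=\Phi(s)\Gamma\Phi(u)^\top+\int_0^{\min(s,u)}\Phi(s-\tau)BRB^\top\Phi(u-\tau)^\top\dd\tau\label{eq:Psi}\\
&\quad+\int_0^s\!\!\int_0^u\Phi(s-\tau)\mathcal S[\Psi(\tau,\tau')]\Phi(u-\tau')^\top\dd\tau'\dd\tau .\notag
\end{align}

\begin{lemma}\label{lem:mf}
These equations have unique continuous solutions. They satisfy $\Vert\Phi(s)\Vert\le c$ and $\Vert\Psi(s,u)\Vert\le c$, and $\Psi$ is a positive semidefinite kernel.
\end{lemma}

\begin{proof}
For $\lambda$ large depending on $M$, the integrated form of \eqref{eq:Phi} is a contraction on the ball of radius $2$ in the norm $\sup_se^{-\lambda s}\Vert\Phi(s)\Vert$. Uniqueness follows from Gronwall's lemma. Equation \eqref{eq:Psi} is linear, and the $k$-th power of its integral operator is bounded by $c^k/(k!)^2$. Hence the Neumann series converges. Each of its terms is a positive semidefinite kernel.
\end{proof}

We identify kernels with integral operators on $(0,t)$ and define the \emph{mean field filter} by
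\begin{equation}\label{eq:mf}
\xm=L[\Psi]y,\qquad L[\Psi]=\Psi(t,\cdot)C^\top(I+C\Psi C^\top)^{-1}.
\end{equation}

\section{Error analysis}\label{sec:err}

An estimator can profit from adaptation only if its affine part, taken under the law of the output for given $\sigma$, varies with $\sigma$. We show that this variation is controlled by its nonlinear part. That part is orthogonal to $\hx_\sigma$ and therefore counts fully as error.

\subsection{Technical preparations}

The formulas \eqref{eq:mK} are smooth in $\sigma$. We write $\partial_h$ for the derivative in the direction $h=(h_A,h_\Gamma,h_R)$.

\begin{lemma}\label{lem:bounds}
If $\sigma$ satisfies the bounds in Assumption~\ref{ass:P}(ii), then $I\le K_\sigma\le cI$, $c^{-1}I\le\tK_\sigma\le cI$, and
\[
\Vert\partial_hm_\sigma\Vert^2\le c\Vert h\Vert_F^2,\qquad\Vert\partial_hK_\sigma\Vert_F^2\le c(1+t)\Vert h\Vert_F^2 .
\]
The constants are polynomial in $M$.
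\end{lemma}

\begin{proof}
We have $\Vert O_\sigma\Vert,\Vert G_\sigma\Vert\le M^2$. This bounds $m_\sigma$ and $K_\sigma$, and \eqref{eq:form} gives the bounds for $\tK_\sigma$. For any matrix $X$, integrating the squared Frobenius norms of the kernels yields
\begin{equation}\label{eq:HS}
\Vert O_\sigma X\Vert_F^2\le M^3\Vert X\Vert_F^2,\qquad\Vert G_\sigma X\Vert_F^2\le M^3t\Vert X\Vert_F^2 .
\end{equation}
Variation of constants shows $\partial_hO_\sigma=G_\sigma h_AO_\sigma$ and $\partial_hG_\sigma=G_\sigma h_AG_\sigma$. This bounds $\partial_hm_\sigma$. Every term of $\partial_hK_\sigma$ is a product of bounded factors with one of $G_\sigma h_A$, $(G_\sigma h_A)^*$, $O_\sigma h_\Gamma$, or $G_\sigma Bh_R$. Now apply \eqref{eq:HS}.
\end{proof}

Let $(e_i)$ be an orthonormal basis of $\mathcal L$ and $Z=(\int_0^te_i^\top\dd Y)_{i\le d}$. As $d\to\infty$ these variables generate the observations up to null sets. Hence the functions $\phi(Z)$ with $d\in\mathbb N$ and $\phi\in C_c^\infty(\R^d)$ are dense among the square integrable functions of the output. Given $\sigma$, the vector $Z$ is normal. We keep the symbols $m_\sigma$ and $K_\sigma$ for its mean and covariance, which inherit the bounds of Lemma~\ref{lem:bounds}. For such a function $\phi$ define
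\[
a_k=\E_\sigma[D^k\phi(Z)],\qquad\ell_\sigma=a_0+a_1^\top(Z-m_\sigma),\qquad\beta_\sigma^2=\E_\sigma|\phi(Z)-\ell_\sigma|^2 .
\]
The $k$-th term of the Hermite expansion of $\phi(m_\sigma+K_\sigma^{1/2}\,\cdot)$ has squared norm $\Vert(K_\sigma^{1/2})^{\otimes k}a_k\Vert_F^2/k!$, and the first two terms add up to $\ell_\sigma$. Therefore $\ell_\sigma$ is the orthogonal projection of $\phi(Z)$ onto the affine functions of $Z$, given $\sigma$. Since $K_\sigma\ge I$,
\begin{equation}\label{eq:bessel}
\sum_{k\ge2}\frac1{k!}\Vert a_k\Vert_F^2\le\beta_\sigma^2 .
\end{equation}
Finally we set
\[
\bar a=\E a_1,\qquad\bar\ell=\E[a_0-\bar a^\top m_\sigma]+\bar a^\top Z .
\]
This is an affine function of the output that does not depend on $\sigma$. Both $\ell_\sigma$ and $\bar\ell$ are linear in $\phi$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:P} it holds that $\E|\ell_\sigma-\bar\ell|^2\le c\nu^2(1+t)\,\E\beta_\sigma^2$.
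\end{lemma}

\begin{proof}
The $a_k$ are smooth in a neighborhood of $\Sigma$. Differentiating the normal density and integrating by parts gives Price's formula
\begin{equation}\label{eq:price}
\partial_ha_k=a_{k+1}[\partial_hm_\sigma]+\tfrac12a_{k+2}[\partial_hK_\sigma],
\end{equation}
where brackets denote contraction. Apply it to each entry of $a_1$, take the supremum over $\Vert h\Vert_F=1$, and sum the squares. Lemma~\ref{lem:bounds} and \eqref{eq:bessel} yield
\begin{equation}\label{eq:grad}
\Vert\nabla a_1\Vert_F^2\le c\Vert a_2\Vert_F^2+c(1+t)\Vert a_3\Vert_F^2\le c(1+t)\beta_\sigma^2 .
\end{equation}
By the Poincar\'e inequality, $\E\Vert a_1-\bar a\Vert^2\le c\nu^2(1+t)\E\beta_\sigma^2$.

Next let $g=a_0-\bar a^\top m_\sigma$. By \eqref{eq:price} we have $\partial_hg=(a_1-\bar a)^\top\partial_hm_\sigma+\frac12a_2[\partial_hK_\sigma]$. The Poincar\'e inequality and $\nu\le M$ give
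\[
\E|g-\E g|^2\le c\nu^2\big(\E\Vert a_1-\bar a\Vert^2+(1+t)\E\beta_\sigma^2\big)\le c\nu^2(1+t)\E\beta_\sigma^2 .
\]
The assertion follows from $\ell_\sigma-\bar\ell=g-\E g+(a_1-\bar a)^\top(Z-m_\sigma)$ and $K_\sigma\le cI$.
\end{proof}

\subsection{Comparison with arbitrary estimators}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:P} hold. Suppose that $W_0\le W_\sigma\le\gamma W_0$ on $\Sigma$ for a positive semidefinite matrix $W_0$ and some $\gamma\ge1$. Then every estimator $\hx$ satisfies
\[
\inf_{\ell\text{ affine}}\D_W(\ell)\le\big(1+c\gamma\nu^2(1+t)\big)\D_W(\hx).
\]
In particular, $\D_W(\xc)\le(1+c\nu^2(1+t))\D_W(\hx)$ for every constant weight $W$.
\end{theorem}

\begin{proof}
By density we may assume $\hx=\phi(Z)$ with $\phi\in C_c^\infty(\R^d;\R^n)$. Form $\ell_\sigma$ and $\bar\ell$ componentwise. Given $\sigma$, the pair $(\hx_\sigma,Z)$ is normal, so the conditional mean of $\hx_\sigma$ given $Z$ is affine in $Z$. Hence, given $\sigma$, all components of $\hx-\ell_\sigma$ are orthogonal to all components of $\ell_\sigma-\hx_\sigma$. It follows that
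\[
\D_W(\hx)=d_1^2+d_2^2,\qquad d_1^2=\E\Vert\ell_\sigma-\hx_\sigma\Vert_{W_\sigma}^2,\qquad d_2^2=\E\Vert\hx-\ell_\sigma\Vert_{W_\sigma}^2 .
\]
Lemma~\ref{lem:key}, applied to the components of $W_0^{1/2}\phi$, shows that $\E\Vert\ell_\sigma-\bar\ell\Vert_{W_\sigma}^2\le\varepsilon d_2^2$ with $\varepsilon=c\gamma\nu^2(1+t)$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:CS}
\D_W(\bar\ell)\le(d_1+\sqrt\varepsilon\,d_2)^2\le(1+\varepsilon)(d_1^2+d_2^2).
\end{equation}
The last assertion follows from \eqref{eq:excess}.
\end{proof}

\begin{remark}
Weights of rank one show that $\xc$ is nearly optimal for every linear functional of the state. The Mahalanobis distance used in \cite{KunSch25} corresponds to $W_\sigma=P_\sigma(t)$. In this case the best affine estimator solves $\E[P_\sigma(t)(\Lambda-\Lambda_\sigma)\tK_\sigma]=0$. If in addition $\Vert A_\sigma\Vert\le M$ and $\Gamma_\sigma,BR_\sigma B^\top\ge M^{-1}I$, one can take $\gamma\le c$. Indeed, $\Pi_\sigma$ is bounded above by the covariance of the state, and a small multiple of $I$ is a subsolution of the Riccati equation.
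\end{remark}

The number of models needed to realize this performance is also independent of the dimension.

\begin{theorem}\label{thm:sample}
Let Assumption~\ref{ass:P} hold. Draw $\sigma_1,\dots,\sigma_N$ from the law of $\sigma$, independently of each other and of the system, and include this draw in the expectation. Then the filter of Corollary~\ref{cor:rec} satisfies
\[
\D(\xN)\le\Big(1+\frac cN\Big)\big(1+c\nu^2(1+t)\big)\D(\hx)
\]
for every estimator $\hx$. Moreover, $\E\Vert\xN-\xB\Vert^2\le c\big(N^{-1}+\nu^2(1+t)\big)\D(\xB)$.
\end{theorem}

\begin{proof}
Write $\xN=\Lambda_{\mathrm c,N}(1,y)$. Formula \eqref{eq:Lc} for the empirical law gives
\[
\Lambda_{\mathrm c,N}-\Lambda_{\mathrm c}=\Big(\frac1N\sum_k(\Lambda_{\sigma_k}-\Lambda_{\mathrm c})\tK_{\sigma_k}\Big)\Big(\frac1N\sum_k\tK_{\sigma_k}\Big)^{-1}.
\]
The summands in the first factor are independent and centered. The second factor is bounded by Lemma~\ref{lem:bounds}. With \eqref{eq:excess} we obtain
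\begin{equation}\label{eq:MC}
\D(\xN)-\D(\xc)\le\frac cN\E\Vert(\Lambda_\sigma-\Lambda_{\mathrm c})\tK_\sigma\Vert_F^2\le\frac cN\D(\xc).
\end{equation}
Theorem~\ref{thm:main} and \eqref{eq:pyth} complete the proof.
\end{proof}

\subsection{Independent parameters}

In this subsection Assumption~\ref{ass:I} is in force. Lemma~\ref{lem:bounds}, applied to each $\sigma$ separately, holds with $\Xi$ in place of $c$. The block row $[A_1\cdots A_q]$ has squared norm $\Vert\E\Delta\Delta^\top\Vert\le c$. Hence, for matrices or Hilbert--Schmidt operators $X_j$,
\begin{equation}\label{eq:row}
\Big\Vert\sum_jA_jX_j\Big\Vert_F^2\le c\sum_j\Vert X_j\Vert_F^2 .
\end{equation}
A superscript $j$ indicates that $\theta_j$ is replaced by an independent copy $\theta_j+\delta_j$. We use the Efron--Stein inequality $\operatorname{Var}f\le\frac12\sum_j\E|f^j-f|^2$ in the bounded case. In the normal case we use the Gaussian Poincar\'e inequality $\operatorname{Var}f\le\E\Vert\nabla_\theta f\Vert^2$. See \cite[Thms.~3.1 and~3.20]{BouLugMas13}.

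\begin{proposition}\label{prop:disc}
It holds that $\E\Vert\xc-\xB\Vert^2\le cn(\nu^2+qe^{-1/(c\nu^2)})$.
\end{proposition}

\begin{proof}
The left-hand side is at most $\D(\xc)\le\D(0)\le cn$. We may therefore assume that $\nu$ is smaller than a constant depending on $M$. Fix a component $\phi_0$ of $\xB$, and let $\D$ refer to this component only. Since $x_0=0$, the function $\phi_0$ is odd. By Jensen's inequality and \eqref{eq:tail}, $\E\phi_0^4\le c$. Truncation at height $1/\nu$ and approximation give an odd $\phi\in C_c^\infty(\R^d)$ with
\[
|\phi|\le1/\nu,\qquad\E|\phi(Z)-\phi_0|^2\le c\nu^2 .
\]
For this function $a_0=0$, $\Vert a_1\Vert\le1/\nu$, and $\beta_\sigma\le1/\nu$. Let $\varepsilon$ stand for any quantity of the form $cqe^{-1/(c\nu^2)}$; it absorbs factors $\nu^{-2}$. We claim that
\begin{equation}\label{eq:claim}
\E\Vert a_1-\bar a\Vert^2\le c\nu^2\E\beta_\sigma^2+\varepsilon .
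\end{equation}
In the normal case \eqref{eq:grad} gives $\Vert\nabla_\theta a_1\Vert_F^2\le\nu^2\Xi\beta_\sigma^2$. Then \eqref{eq:claim} follows from the Poincar\'e inequality and \eqref{eq:tail}, by splitting the expectation along $\mathcal G$.

In the bounded case fix $\theta\in\mathcal G$ and values of the copies, and put $H_j=K^j-K$. We first show that
\begin{equation}\label{eq:J}
\Big\Vert\sum_jz_jH_j\Big\Vert_F^2\le J\Vert z\Vert^2\quad\text{for all }z\in\R^q,\qquad J=c\nu^2 .
\end{equation}
It suffices to do this before compressing to $\R^d$. With $\mathcal X=[O\Gamma^{1/2},\,GBR^{1/2}]$ we have $K=I+C\mathcal X\mathcal X^*C^\top$. The differences $\mathcal Y_j=\mathcal X^j-\mathcal X=\delta_jGA_j\mathcal X^j$ satisfy $\Vert\mathcal Y_j\Vert_F\le c\nu$ by \eqref{eq:HS}. Further,
\[
H_j=C(\mathcal Y_j\mathcal X^*+\mathcal X\mathcal Y_j^*+\mathcal Y_j\mathcal Y_j^*)C^\top,
\]
and
\begin{align*}
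\sum_jz_j\mathcal Y_j&=G\Big(\sum_jz_j\delta_jA_j\Big)\mathcal X+G\sum_jA_j\,z_j\delta_j\mathcal Y_j,\\
\sum_jz_j\mathcal Y_j\mathcal Y_j^*&=G\sum_jA_j\,z_j\delta_j\mathcal X^j\mathcal Y_j^* .
\end{align*}
By \eqref{eq:HS}, \eqref{eq:row}, and $|\delta_j|\le2M$, each of these three terms has Hilbert--Schmidt norm at most $c\nu\Vert z\Vert$. This proves \eqref{eq:J}, and we may assume $J\le\frac12$.

Write $a_1^j$ as a Fourier integral against $e^{-\omega^\top(K+H_j)\omega/2}$ and expand $e^{-\omega^\top H_j\omega/2}$. Since $K\ge I$ and $\Vert H_j\Vert<1$, dominated convergence gives
\[
a_1^j-a_1=\sum_{k\ge1}\frac1{2^kk!}\,a_{2k+1}[H_j^{\otimes k}] .
\]
By \eqref{eq:J} the map $X\mapsto(\langle X,H_j\rangle)_j$ has squared norm at most $J$. Its $k$-th tensor power therefore yields
\[
\sum_j\Vert a_{2k+1}[H_j^{\otimes k}]\Vert^2\le\sum_{j_1,\dots,j_k}\Vert a_{2k+1}[H_{j_1}\otimes\dots\otimes H_{j_k}]\Vert^2\le J^k\Vert a_{2k+1}\Vert_F^2 .
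\]
Minkowski's inequality, the Cauchy--Schwarz inequality, and \eqref{eq:bessel} now show that
\[
\sum_j\Vert a_1^j-a_1\Vert^2\le\beta_\sigma^2\sum_{k\ge1}\frac{(2k+1)!}{4^k(k!)^2}J^k\le\beta_\sigma^2\sum_{k\ge1}(2k+1)J^k\le10J\beta_\sigma^2 .
\]
Outside $\mathcal G$ the left-hand side is at most $4q\nu^{-2}$. The Efron--Stein inequality and \eqref{eq:tail} give \eqref{eq:claim}.

In both cases, splitting along $\mathcal G$ once more, we find
\[
\E|\ell_\sigma-\bar\ell|^2\le\E[\Xi\Vert a_1-\bar a\Vert^2]\le c\nu^2\E\beta_\sigma^2+\varepsilon .
\]
As in \eqref{eq:CS}, this implies $\D(\bar\ell)^{1/2}\le(1+c\nu^2)^{1/2}\D(\phi(Z))^{1/2}+\varepsilon^{1/2}$. By \eqref{eq:pyth} we have $\D(\phi(Z))\le\D(\phi_0)+c\nu^2\le c$. Therefore $\D(\bar\ell)-\D(\phi_0)\le c\nu^2+\varepsilon$, after enlarging the constant in $\varepsilon$. Summing over the components and using \eqref{eq:excess} and \eqref{eq:pyth} finishes the proof.
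\end{proof}

\begin{proposition}\label{prop:closure}
It holds that $\E\Vert\xm-\xc\Vert^2\le cn\nu^2$.
\end{proposition}

\begin{proof}
Let $U(s)=e^{sA_\sigma}$ and $V(s,u)=\E_\sigma[x(s)x(u)^\top]$, with means $\bar U$ and $\bar V$. With $\partial_j=\partial/\partial\theta_j$, variation of constants gives
\begin{align*}
\partial_jU(s)&=\int_0^sU(s-\tau)A_jU(\tau)\dd\tau,\\
\partial_jV(s,u)&=\int_0^sU(s-\tau)A_jV(\tau,u)\dd\tau+\int_0^uV(s,\tau)A_j^\top U(u-\tau)^\top\dd\tau .
\end{align*}
Let $X$ be $U(s)$ or $V(s,u)$. Then
\[
\Vert X\Vert\le\Xi,\qquad\Big\Vert\sum_jz_j\partial_jX\Big\Vert_F\le\nu\,\Xi\Vert z\Vert,\qquad\Vert\partial_j^2X\Vert_F\le\Xi\Vert A_j\Vert_F^2 .
\]
The Gram matrix of the $A_j$ has norm $\nu^2$ and trace $\E\Vert\Delta\Vert_F^2\le cn$. Thus
\begin{equation}\label{eq:gram}
\sum_j\Vert A_j\Vert_F^4\le\sum_{i,j}\langle A_i,A_j\rangle^2\le cn\nu^2 .
\end{equation}
The middle term is the squared Hilbert--Schmidt norm of both $\mathcal S$ and $\mathcal T$. We write $\approx$ for equality up to $c\nu\sqrt n$ in the Frobenius norm, uniformly in time.

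Changing $\theta_j$ by $\delta$ changes $\Xi$ at most by a factor $e^{c|\delta|}$. Taylor expansion of $X$ and $\partial_jX$ at $\theta_j=0$ therefore gives $\Vert\E[\theta_jX]-\E\partial_jX\Vert_F\le c\Vert A_j\Vert_F^2$. By \eqref{eq:row} and \eqref{eq:gram},
\begin{equation}\label{eq:ibp}
\E[\Delta X]\approx\sum_jA_j\E\partial_jX .
\end{equation}
The Poincar\'e inequality, or the Efron--Stein inequality together with Taylor's formula, yields
\begin{equation}\label{eq:conc}
\E\Vert\mathcal S[X-\E X]\Vert_F^2\le c\,\E\sum_j\Vert\mathcal S[\partial_jX]\Vert_F^2+c\sum_j\Vert A_j\Vert_F^4\le cn\nu^2 .
\end{equation}
Here the first sum is at most $\nu^2\Xi^2$ times the squared Hilbert--Schmidt norm of $\mathcal S$. The same estimate holds for $\mathcal T$.

We have $\dot U=A_\sigma U$, $V(0,u)=\Gamma U(u)^\top$, and
\[
\partial_sV(s,u)=A_\sigma V(s,u)+1_{s<u}BRB^\top U(u-s)^\top .
\]
Take expectations and apply \eqref{eq:ibp}. By \eqref{eq:conc} and the Cauchy--Schwarz inequality, the arguments of $\mathcal S$ and $\mathcal T$ may be replaced by their means. Hence $\bar U$ solves \eqref{eq:Phi} with $\approx$ in place of equality. Since $\bar U$ and $\Phi$ are bounded in operator norm, Gronwall's lemma gives $\bar U\approx\Phi$. Consequently $\bar V(0,u)\approx\Gamma\Phi(u)^\top$ and
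\begin{align*}
\partial_s\bar V(s,u)&\approx A\bar V(s,u)+\int_0^s\mathcal T[\Phi(s-\tau)]\bar V(\tau,u)\dd\tau\\
&\quad+1_{s<u}BRB^\top\Phi(u-s)^\top+\int_0^u\mathcal S[\bar V(s,\tau)]\Phi(u-\tau)^\top\dd\tau .
\end{align*}
The linear equation in the first line has the fundamental solution $\Phi$. By variation of constants, $\bar V$ solves \eqref{eq:Psi} with $\approx$ in place of equality. The Neumann series of Lemma~\ref{lem:mf}, taken in the Frobenius norm, shows $\bar V\approx\Psi$.

Finally, $\xc=L[\bar V]y$ by \eqref{eq:FF} and \eqref{eq:Lc}. For both kernels the inverse in \eqref{eq:mf} has norm at most one. The resolvent identity gives $\Vert L[\Psi]-L[\bar V]\Vert_F\le c\nu\sqrt n$, and the claim follows from $\Vert\E K_\sigma\Vert\le c$.
\end{proof}

Combining the two propositions, we arrive at the following result.

\begin{theorem}\label{thm:indep}
Under Assumption~\ref{ass:I} the mean field filter satisfies, for all $t\in(0,T]$,
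\[
\frac1n\,\E\Vert\xm-\xB\Vert^2\le c\big(\nu^2+qe^{-1/(c\nu^2)}\big).
\]
\end{theorem}

Up to this error, the optimal nonlinear estimator depends on the law of $A_\sigma$ only through its mean and covariance.

\section{Examples}\label{sec:ex}

\subsection{Unknown slow modes}

Let $n\ge4$ be even, $B=C=R=I$, $x_0=0$, and $T=\infty$. Fix decay rates $\alpha_1=\alpha\in(0,\frac14]$ and $\alpha_2=\frac34$. Put $g_i=(1+\alpha_i^2)^{1/2}-\alpha_i$, so that $\frac34\le g_1\le1$ and $g_2=\frac12$. Let $\Theta$ be a uniformly distributed orthogonal projection of rank $n/2$, and set
\[
A_\sigma=-\alpha_1\Theta-\alpha_2(I-\Theta),\qquad\Gamma_\sigma=g_1\Theta+g_2(I-\Theta).
\]
Thus the rates are known and the slow subspace is not. The Haar measure on $SO(n)$ has Poincar\'e constant at most $4/(n-2)$, see \cite[Thm.~5.16]{Mec19}, and $\sigma$ is a $2$-Lipschitz image of it. Hence Assumption~\ref{ass:P} holds with $\nu^2=32/n$ and $M=1/\alpha$.

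The Riccati equation has the constant solution $\Pi_\sigma=\Gamma_\sigma$. Therefore
\[
\hx_\sigma=\Theta\xi_1+(I-\Theta)\xi_2,\qquad\xi_i=\int_0^tl_i(t-s)\dd Y(s),\qquad l_i(\tau)=g_ie^{-(\alpha_i+g_i)\tau}.
\]
We abbreviate $u=\xi_2-\xi_1$. Given $\sigma$, the coordinates in an eigenbasis of $\Theta$ are independent. In a slow coordinate $\xi_1$ has error variance $g_1\le1$. In a fast coordinate $x$ has standard deviation at most $1$, and $\xi_1$ has standard deviation at most $2$. It follows that
\begin{equation}\label{eq:5n}
\D(\xc)\le\D(\xi_1)\le\E\Vert\xi_1-x(t)\Vert^2\le5n .
\end{equation}
We first show that the factor in Theorem~\ref{thm:main} has the correct order.

\begin{proposition}\label{prop:sharp}
With $c$ depending only on $\alpha$, for all $t\ge1$ it holds that $\D(\xc)\ge n/c$ and
\[
\frac1c\Big(1+\frac tn\Big)\le\frac{\D(\xc)}{\D(\xB)}\le1+c\,\frac tn .
\]
\end{proposition}

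\begin{proof}
The upper bound is Theorem~\ref{thm:main}. We have $\tK_\sigma\ge I$, $\E\Theta=\frac12I$, and $l_1(\tau)-l_2(\tau)\ge\frac14e^{-5\tau/4}$. Hence
\[
\D(\xc)\ge\E\Vert\Lambda_\sigma-\E\Lambda_\sigma\Vert_F^2=\frac n4\Vert l_1-l_2\Vert_{L^2(0,t)}^2\ge\frac nc .
\]
Since the ratio is at least one, it remains to find an estimator with $\D\le cn^2/t$ for $t\ge n$.

Let $p=\lfloor t\rfloor$, $\zeta_j=Y(j)-Y(j-1)$, and $S=\frac1p\sum_{j\le p}\zeta_j\zeta_j^\top$. Then $\E_\sigma S=s_1\Theta+s_2(I-\Theta)$, where $s_i$ is the mean over $j\le p$ of
\[
1+g_i\Big(\int_{j-1}^je^{-\alpha_is}\dd s\Big)^2+\int_0^j\Big(\int_{\max(\tau,j-1)}^je^{-\alpha_i(s-\tau)}\dd s\Big)^2\dd\tau .
\]
Each term is at least as large for $i=1$ as for $i=2$, and the range $\tau\in(j-1,j)$ alone shows $s_1-s_2\ge1/c$. Consider $\hx=\xi_2-(s_1-s_2)^{-1}(S-s_2I)u$. Since $\hx_\sigma=\xi_2-\Theta u$, we have $\Vert\hx-\hx_\sigma\Vert\le c\Vert(S-\E_\sigma S)u\Vert$.

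Given $\sigma$, let $\zeta^{(i)}\in\R^p$ and $u^{(i)}\in\R$ collect the $i$-th eigencoordinates of $(\zeta_j)_{j\le p}$ and $u$. These $n$ pairs are independent, centered, and normal. Their covariances are at most $cI$ by Lemma~\ref{lem:bounds}. The $i$-th coordinate of $p(S-\E_\sigma S)u$ is
\[
\big(\Vert\zeta^{(i)}\Vert^2-\E_\sigma\Vert\zeta^{(i)}\Vert^2\big)u^{(i)}+\Big\langle\zeta^{(i)},\sum_{k\ne i}u^{(k)}\zeta^{(k)}\Big\rangle .
\]
The first term has second moment at most $cp$. Moreover, $\E_\sigma\Vert u^{(k)}\zeta^{(k)}\Vert^2\le cp$ and $\Vert\E_\sigma u^{(k)}\zeta^{(k)}\Vert\le c$. By independence, the second term has second moment at most $c(np+n^2)$. Altogether $\D(\hx)\le cn(np+n^2)/p^2\le cn^2/t$.
\end{proof}

Next we compare with the estimators \eqref{eq:bank}. The collapse of likelihood weights in high dimension is well known \cite{BenBicLi08}. The following obstruction holds for every choice of the weights.

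\begin{proposition}\label{prop:bank}
There are absolute constants $\alpha_0,c_0>0$ such that, for $\alpha\le\alpha_0$ and $t\ge1/\alpha$, the bound
\[
\D(\hx)\ge c_0\,n/\alpha
\]
holds for each of $\hx_{\E}$, $\hx_\varnothing$, and $\hx_{\mathrm E}$. It also holds for every bank \eqref{eq:bank} of $N\le\frac12e^{n/21}$ models from $\Sigma$ that are chosen independently of $\sigma$ and the noise.
\end{proposition}

\begin{proof}
Consider a scalar filter $\dot\xi=-b\xi+g(s)(y-\xi)$, $\xi(0)=0$, with $b\ge\alpha+\frac14$ and $0\le g\le1$, applied to all coordinates. Both $\xi_2$ and $\hx_{\E}$ are of this form. In a slow coordinate, an impulse of $v$ at time $\tau$ produces $x(s)=e^{-\alpha(s-\tau)}$ and $\xi=\kappa x$, where
\[
\dot\kappa=-(b-\alpha)\kappa+g(1-\kappa),\qquad\kappa(\tau)=0 .
\]
Thus $\kappa\le\frac45$, and
\begin{equation}\label{eq:slow}
\E\Vert\xi(t)-x(t)\Vert^2\ge\frac n2\cdot\frac1{25}\int_0^te^{-2\alpha\tau}\dd\tau\ge\frac n{120\alpha}.
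\end{equation}
By \eqref{eq:pyth} and $\tr\Pi_\sigma\le n$, this settles the case of $\hx_{\E}$. For small $\alpha$, \eqref{eq:slow} and \eqref{eq:5n} also give $\E\Vert u\Vert^2\ge n/(200\alpha)$. Since $\D(\xi_1)\le5n$, for the remaining estimators it suffices to prove
\begin{equation}\label{eq:far}
\E\Vert\hx-\xi_1\Vert^2\ge\tfrac1{32}\E\Vert u\Vert^2 .
\end{equation}
This is clear for $\hx_\varnothing=\xi_1+\frac12u$ and for $\hx_{\mathrm E}=\xi_1+\frac{g_1}{g_1+g_2}u$.

For a bank with projections $\Theta_k$ we have $W_k=w_1\Theta_k+w_2(I-\Theta_k)$ with $0<w_1\le w_2$. Hence
\[
\Big(\sum_k\lambda_kW_k\Big)(\hx-\xi_1)=w_2\sum_k\lambda_k(I-\Theta_k)u .
\]
Testing with $u$ yields $\Vert\hx-\xi_1\Vert\,\Vert u\Vert\ge\min_k\Vert(I-\Theta_k)u\Vert^2$. The law of $u$ is rotation invariant, so $u/\Vert u\Vert$ is uniform on the sphere and independent of $\Vert u\Vert$. By \cite[Lem.~2.2]{DasGup03}, its projection onto a fixed subspace of dimension $n/2$ has squared length at most $\frac14$ with probability at most $\exp(\frac n4(\frac12-\log2))\le e^{-n/21}$. By the union bound, $\Vert\hx-\xi_1\Vert\ge\frac14\Vert u\Vert$ on an event that has probability at least $\frac12$ and is independent of $\Vert u\Vert$. This proves \eqref{eq:far}.
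\end{proof}

In contrast, \eqref{eq:MC} and \eqref{eq:5n} give $\D(\xN)\le6n$ for all $n$ and $t$, once $N$ exceeds a number depending only on $\alpha$.

\subsection{Coupled harmonic oscillators}

Our second example is a network version of the oscillator with uncertain damping in \cite{KunSch25}. For positions $z\in\R^k$ consider
\[
\ddot z+(bI+\Omega)\dot z+z=v,\qquad y=z+\mu,\qquad\Omega=\varsigma k^{-1/2}(\theta_{ij})_{i,j\le k},
\]
with $b,\varsigma>0$, $x_0=0$, identity covariances, and a fixed horizon. The $\theta_{ij}$ are independent random signs or standard normal variables. Here $n=2k$, $q=k^2$, and $\nu^2=\varsigma^2/k$, and $\E\Vert\Omega\Vert$ is bounded uniformly in $k$ by \cite[Thm.~4.4.5]{Ver18}. Theorem~\ref{thm:indep} shows that $\E\Vert\xm-\xB\Vert^2$ is bounded independently of $k$.

For random signs, $\xB$ is a bank of $2^{k^2}$ Kalman filters. The mean field filter is much simpler. For $X\in\R^{2,2}$ one finds
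\[
\mathcal S[X\otimes I]=\varsigma^2X_{22}\diag(0,1)\otimes I,\qquad\mathcal T[X\otimes I]=\tfrac1k\,\mathcal S[X\otimes I].
\]
Thus \eqref{eq:Phi} and \eqref{eq:Psi} reduce to equations for $2\times2$ matrices, and $\xm$ estimates each oscillator from its own sensor alone.

To interpret the equations, drop the term $\mathcal T$ of order $1/k$. Then $\Psi$ is the covariance of one oscillator driven by an additional independent force with covariance $\varsigma^2\E[\dot z(s)\dot z(u)]$. For $\varsigma<b$ the stationary version of this relation is solved by the spectral density $((1-\omega^2)^2+(b^2-\varsigma^2)\omega^2)^{-1}$. It belongs to an oscillator with the reduced damping $(b^2-\varsigma^2)^{1/2}$, whereas $\hx_{\E}$ uses the mean damping $b$.

\section{Conclusion}

Under Assumption~\ref{ass:P}, one Kalman filter that couples a dimension independent number of sampled models is nearly optimal among all estimators as long as $\nu^2(1+t)$ is small. This time scale cannot be extended in general, and banks of uncoupled filters from the family can require exponentially many members. For many weak independent parameters as in Assumption~\ref{ass:I}, the mean and covariance of the system matrix determine the optimal estimator to leading order. We have not constructed a tractable estimator that remains nearly optimal beyond times of order $\nu^{-2}$. Unstable families on long horizons, large known initial states, and nonlinear dynamics also remain open.

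\end{document}
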